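# Narrow Hyperbolic Transformers Pay for Curvature in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hyperbolic Transformer (HyT) of Ghosh, Bose and Das uses Möbius addition in its skip connections and positional encodings. We ask how many blocks this costs. Let $t$ tokens range over a ball of radius $R$ in dimension $d$, let the curvature be $-c$, and let the attention width $hs$ and the feed-forward width $r\ge2$ be smaller than $d$. As $c\to\infty$, a generic regression function needs depth of order $\sqrt c\,Rt$, and this order suffices for every regression function. When $hs\ll r\ll d$, both bounds equal $(4+o(1))\sqrt c\,Rt\,d/r$. The term of order $\sqrt c$ disappears once $r$ reaches $d$. At every fixed $c>0$, some constant functions need depth linear in $t$, although a Euclidean Transformer approximates them at a depth independent of $t$. The lower bounds allow arbitrary weights. They show that universal consistency is impossible unless depth outgrows $\sqrt c$.

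## I. Introduction

Transformers with two heads of size one and four hidden neurons per block are universal approximators [2]. Ghosh, Bose and Das [1] carried this architecture to the Poincaré ball and studied its statistical consistency. Their approximation argument composes a Euclidean Transformer with the logarithmic map and regards the result as a HyT. This suggests that curvature costs nothing.

The logarithmic map, however, does not turn Möbius addition into vector addition. We therefore ask: *how deep must a HyT be, as a function of its curvature, to fit a given regression function?* Two mechanisms determine the answer.

#### Skip Connections

A token far from the origin must move inward before it can change direction appreciably. A narrow layer writes its updates into a proper subspace. We show that such an update can move a typical token inward by only a bounded hyperbolic distance, however large the update is.

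#### Positional Encodings

Far from the origin, a positional encoding changes a token's radius and hardly changes its direction. Distinguishable positions must then occupy nearly disjoint radial shells. The outermost of $t$ shells lies about $t$ times as far out as the data, and the skip connections must cover that distance.

#### Our Contributions

- We prove an explicit depth lower bound, linear in $t$, at every nonzero curvature (Theorem 1).
- We determine the depth at large curvature, with constants that match when $hs\ll r\ll d$, and locate the threshold $r=d$ (Theorem 2).
- We characterize the curvature and depth schedules whose approximation error vanishes for all distributions with bounded inputs (Theorem 3).

## II. Related Works

### Hyperbolic Networks and Their Capacity

Möbius layers were introduced in [3], using the algebra of [4]. Kratsios and Bilokopytov [5] proved universality of hyperbolic feed-forward networks, and Kratsios and Papon [6] gave quantitative upper bounds. These are the closest approximation results to ours. They place a Euclidean network between logarithmic and exponential maps, a reduction that Möbius skip connections interrupt; see the survey [7].

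The comparisons in [8], [9] concern advantages of hyperbolic geometry for hierarchical data. Numerical difficulties with Möbius residual connections are discussed in [10]. Curvature is also known to force query lower bounds in geodesically convex optimization [11], [12], by a different argument. We know of no earlier depth lower bound for a neural architecture that grows with its curvature.

### Residual Networks and Universal Approximation

Depth can compensate for small width in Euclidean residual networks [13], [14], and for frozen attention weights [15]. Our auxiliary Lemma 8 adapts the quantization and contextual mapping scheme of [2] and the flow constructions of [13], [14]. The spherical averaging of logarithmic distances in Lemma 3 is familiar from the study of polarization constants [16].

## III. Preliminaries

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $B_R\subset\mathbb R^d$ is the closed ball of radius $R$, and $\sigma$ is the uniform probability measure on the unit sphere.

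**Möbius Addition.** For $x,b$ in the open unit ball, put $D=1+2\langle x,b\rangle+|x|^2|b|^2$. Their Möbius sum is

$$x\oplus b=\alpha x+\frac{1-|x|^2}{D}\,b,\qquad \alpha=1+\frac{(1-|x|^2)|b|^2}{D}\ge1.\tag{1}$$

This formula extends to boundary points wherever $D\ne0$. Writing $b^*=b/|b|^2$ for $b\neq0$, we have

$$x\oplus b=x+(1-|x|^2)\frac{x+b^*}{|x+b^*|^2},\qquad 1-|x\oplus b|^2=\frac{(1-|x|^2)(1-|b|^2)}{D}.\tag{2}$$

**Logarithmic Coordinates.** Put $\hat z=\tanh(|z|/2)\,z/|z|$ and define $z\boxplus u$ by $\widehat{z\boxplus u}=\hat z\oplus\hat u$. At curvature $-c$, Möbius addition becomes

$$z\boxplus_c u:=\log_0^c(\exp_0^cz\oplus_c\exp_0^cu)=\frac{(2\sqrt c\,z)\boxplus(2\sqrt c\,u)}{2\sqrt c}.$$

We set $z\boxplus_0u=z+u$. Vectors multiplied by $2\sqrt c$ are said to be in *hyperbolic units*.

Geometrically, $\hat z\oplus\hat u$ is reached from $\hat z$ by a geodesic of length $|u|$ in direction $u$, in curvature $-1$ [3]. Hence $u\mapsto z\boxplus u$ is a diffeomorphism. Since the logarithmic map is nonexpansive, we also have

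$$\big||z|-|u|\big|\le|z\boxplus u|\le|z|+|u|,\qquad |z\boxplus u-z|\le|u|,\qquad z\boxplus\tau z=(1+\tau)z.\tag{3}$$

Zhang and Sra [17] prove that a triangle in curvature $-1$, with angle $\phi$ between sides $a$ and $b$, has squared third side at most $a^2-2ab\cos\phi+(a\coth a)b^2$. As $a\coth a\le1+a$,

$$|z\boxplus u|^2\le|z|^2+2\langle z,u\rangle+(1+|z|)|u|^2.\tag{4}$$

**Large Curvature.** From (2) and $e^{|z|}=(1+|\hat z|)^2/(1-|\hat z|^2)$ we obtain

$$e^{|z\boxplus u|-|z|}=D(\hat z,\hat u)\cosh^2(|u|/2)\left(\frac{1+|\hat z\oplus\hat u|}{1+|\hat z|}\right)^2.\tag{5}$$

Suppose $c_n\to\infty$, $z_n\to z$ and $u_n\to u$, where $z,u$ are nonzero and do not point in opposite directions. Then $D$ has a positive limit, so (1) and (5) give

$$z_n\boxplus_{c_n}u_n\longrightarrow(|z|+|u|)\,z/|z|.\tag{6}$$

## IV. The Architecture

We write the HyT of [1] in logarithmic coordinates. An input is $Z=(z_1,\dots,z_t)\in\mathbb R^{d\times t}$, and $\boxplus_c$ acts on columns. A block with $h\ge1$ heads of size $s\ge1$ and $r\ge2$ hidden neurons computes

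$$Z'=Z\boxplus_c\sum_{j=1}^hU_f^jU_v^jZ\,\operatorname{softmax}\big((U_k^jZ)^\top U_q^jZ\big),$$

$$Z''=\Big(Z'\boxplus_cU_2\operatorname{ReLU}(U_1Z'+l_1\mathbb 1^\top)\Big)\boxplus_c l_2\mathbb 1^\top.$$

Here $U_f^j\in\mathbb R^{d\times s}$, $U_v^j,U_k^j,U_q^j\in\mathbb R^{s\times d}$, and $U_2,U_1^\top\in\mathbb R^{d\times r}$. We place $l_1\in\mathbb R^r$ inside the ReLU, as its dimension requires, and read the unbracketed sum in [1] from left to right.

Let $\mathcal T_c(L)$ consist of the maps $f(Z)=F(Z\boxplus_cE)$, where $F$ is a composition of $L\ge1$ blocks and $E\in\mathbb R^{d\times t}$. We write $f_i$ for the $i$th output column. We call the architecture **narrow** if $hs<d$ and $r<d$.

We use four elementary facts.

- The stack $F$ commutes with permutations of the columns.
- A block with zero parameters is the identity.
- Passing to hyperbolic units only rescales the parameters.
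- On a bounded set, a feed-forward update can equal any linear map of rank at most $r-1$, because $y=\operatorname{ReLU}(y+b)-\operatorname{ReLU}(b)$ for large $b$.

Put $m=\lceil d/(r-1)\rceil$, and fix coordinate projections $P_1,\dots,P_m$ of rank at most $r-1$ whose sum is the identity.

## V. Theoretical Analyses

For a subspace $\mathcal V$ of dimension $1\le k<d$, the variable $\operatorname{dist}(\theta,\mathcal V)^2$ has law $\mathrm{Beta}(\frac{d-k}2,\frac k2)$ under $\sigma$. With $\psi$ the digamma function,

$$\lambda_k:=\int\log\frac1{\operatorname{dist}(\theta,\mathcal V)}\,d\sigma=\frac12\Big[\psi\Big(\frac d2\Big)-\psi\Big(\frac{d-k}2\Big)\Big].$$

Thus $\lambda_k\sim k/(2d)$ as $k/d\to0$. For a narrow architecture, put $\Lambda=\lambda_{hs}+\lambda_r+\lambda_1$.

Let $\mu_c$ be the rotation-invariant law on $B_R$ whose radius $a$ has density proportional to $\tanh^{d-1}(\sqrt c\,a)$. Put

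$$V=\int_0^{2\sqrt cR}\tanh^{d-1}(a/2)\,da>0.$$

Since $1-\tanh^{d-1}(a/2)\le\min(1,2de^{-a})$, we have $2\sqrt cR-\log(6d)\le V\le2\sqrt cR$.

**Theorem 1.** *Let the architecture be narrow, let $c>0$, and let the tokens be independent with law $\mu_c$. Let $A_1,\dots,A_t\subset B_M$ be disjoint Borel sets and $0\le\eta\le1$. If $f\in\mathcal T_c(L)$ satisfies $\mathbb P(f_i(Z)\in A_i)\ge1-\eta$ for every $i$, then*

$$\Lambda L+\log(66\sqrt d\,L)\ \ge\ t\big(V-25\sqrt{\eta c}\,R\big)-2\sqrt c\,M.$$

**Remark 1 (Separation from Euclidean Transformers).** Take a constant target $Y$ whose columns $y_i$ are distinct points of $2\mathbb Z^d$ of norm $O(t^{1/d})$. Let $A_i$ be the open unit ball around $y_i$. For any fixed $c,R>0$ and sufficiently small fixed $\eta$, Markov's inequality and Theorem 1 show that mean squared error $\eta$ at each position requires $\Omega(t)$ blocks. At $c=0$, the encoding $E=Y/\tau$ and the $m$ updates $-(1-\tau)P_jz$ produce $Y+\tau Z$. So $m$ Euclidean blocks achieve every accuracy at every length.

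Now let $\mu$ be a Borel probability measure on $B_R^t$ and let $g\in L^2(\mu;\mathbb R^{d\times t})$. Write $L_c(g,\epsilon)$ for the least $L$ such that some $f\in\mathcal T_c(L)$ has $\|f-g\|_{L^2(\mu)}\le\epsilon$. Define

$$\kappa^-(g)=\lim_{\epsilon\downarrow0}\liminf_{c\to\infty}\frac{L_c(g,\epsilon)}{\sqrt c},\qquad \kappa^+(g)=\lim_{\epsilon\downarrow0}\limsup_{c\to\infty}\frac{L_c(g,\epsilon)}{\sqrt c}.$$

**Theorem 2.**

*(a) For every $\mu$ and $g$, we have $\kappa^+(g)\le4Rt\lceil d/(r-1)\rceil$.*

*(b) Suppose the architecture is narrow and $\mu$ has an almost everywhere positive density on $B_R^t$. Then $\kappa^-(g)\ge2Rt/\Lambda$ on a dense $G_\delta$ subset of $L^2(\mu)$. This subset contains every constant with distinct columns.*

*(c) If $r\ge d$, then $\kappa^+(g)=0$ for every $\mu$ and $g$. If $r>d$, then $L_c(g,\epsilon)$ stays bounded as $c\to\infty$.*

**Remark 2 (The leading constant).** If $hs/r\to0$ and $r/d\to0$, then $\Lambda\sim r/(2d)$. The bounds in (a) and (b) are then both $(4+o(1))Rt\,d/r$. The complexity of the target affects the upper bound only through a term that is $o(\sqrt c)$.

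For a response $Y$ in logarithmic coordinates, the generalization error of [1] is $\mathcal E(f)=\mathbb E\|f(Z)-Y\|^2$. It is minimized by $f_\rho=\mathbb E[Y\mid Z]$, and $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2_{L^2(\mu)}$.

**Theorem 3.** *Fix $t$ and a narrow architecture, and suppose $\inf_n c_n>0$. Then*

$$\inf_{f\in\mathcal T_{c_n}(L_n)}\mathcal E(f)-\mathcal E(f_\rho)\longrightarrow0$$

*for every distribution with bounded $Z$ and square-integrable $Y$ if and only if $L_n/\sqrt{c_n}\to\infty$. If this condition fails, there is such a distribution with $Y=0$ on which every estimator taking values in $\mathcal T_{c_n}(L_n)$ is inconsistent, even after coordinatewise truncation at levels at least one.*

### A. The Reach of Narrow Updates

A geodesic leaving radius $a$ at angle $\phi$ to the radial line stays at radii $a'$ with $\sinh a'\ge\sin\phi\,\sinh a$. This classical fact does not iterate directly, because earlier layers can steer a token toward the subspaces of later layers. We therefore track the token's component along its *initial* direction.

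**Lemma 1.** *Let $\theta$ be a unit vector, $\mathcal V$ a subspace, $\delta=\operatorname{dist}(\theta,\mathcal V)$ and $\gamma=\sqrt{1-\delta^2}$. If $|x|,|b|<1$, $b\in\mathcal V$ and $p=\langle x,\theta\rangle>\gamma$, then*

$$\langle x\oplus b,\theta\rangle\ge\frac{p+\sqrt{p^2-\gamma^2}}{1+\delta}.$$

*Proof.* Put $q=\sqrt{1-p^2}$ and $\Delta=\sqrt{p^2-\gamma^2}$, so that $\Delta^2=p^2\delta^2-\gamma^2q^2$. This gives $\Delta\le p\delta$, which settles the case $b=0$. It also gives $p\delta>\gamma q$.

Let $n$ be the normalized projection of $\theta$ onto $\mathcal V^\perp$, and let $y=|x-p\theta|<q$. Then

$$\zeta:=\langle x,n\rangle\ge p\delta-\gamma y>0.$$

Put $w=x+b^*$, and let $\tau$ be the norm of its projection onto $\mathcal V$. Since $\langle w,n\rangle=\zeta$, we have $|w|^2\ge\zeta^2+\tau^2$ and $\langle w,\theta\rangle\ge\delta\zeta-\gamma\tau$. Hence

$$(1-\delta)|w|^2+2\zeta\langle w,\theta\rangle\ge\big(\sqrt{1+\delta}\,\zeta-\sqrt{1-\delta}\,\tau\big)^2\ge0.$$

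By (2),

$$\langle x\oplus b,\theta\rangle\ge p-(1-\delta)\frac{q^2-y^2}{2(p\delta-\gamma y)}.$$

Set $\chi=q^2/(p\delta+\Delta)$, so that $\gamma^2\chi=p\delta-\Delta$. The identity

$$2\chi(p\delta-\gamma y)-(q^2-y^2)=(y-\chi\gamma)^2$$

shows that the fraction above is at most $\chi$. Finally, $p-(1-\delta)\chi=(p+\Delta)/(1+\delta)$. ∎

**Lemma 2.** *Let $w_0=a\theta$ with $|\theta|=1$, and let $w_l=w_{l-1}\boxplus u_l$, where $u_l$ lies in a subspace $\mathcal V_l$ for $1\le l\le N$. Put $\delta_l=\operatorname{dist}(\theta,\mathcal V_l)$ and*

$$\Gamma(\theta)=\sum_l\log\frac1{\delta_l}+\max_l\log\frac1{\delta_l}+\log8.$$

*If $a\ge\Gamma(\theta)$, then*

$$\langle\hat w_N,\theta\rangle\ge\tanh\frac{a-\Gamma(\theta)}2.$$

*In particular, $|w_N|\ge a-\Gamma(\theta)$. The right side of the display also bounds the cosine of the angle between $w_N$ and $\theta$ from below.*

*Proof.* Put $p_l=\langle\hat w_l,\theta\rangle$ and $H_l=(1+p_l)/(1-p_l)$, so that $H_0=e^a$.

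Consider one step, from $(p,H)$ to $(p',H')$, and suppose $\delta^2H\ge4$. Then $p>0$ and $1-p^2<4/H\le\delta^2$, so Lemma 1 applies. It says that $p'$ is at least the larger root of $(1+\delta)y^2-2py+1-\delta$. Both roots lie in $[0,1)$. Substituting $y=(v-1)/(v+1)$ shows that $H'$ is at least the larger root of

$$v^2-\delta(H+1)v+H.$$

At $v_0=2/\delta-\delta$ this polynomial equals $(1-\delta^2)(4/\delta^2-2-H)\le0$. Its smaller root is therefore at most $v_0$, and

$$H'\ge\delta(H+1)-v_0\ge\delta H-4(1-\delta)/\delta.\tag{7}$$

Put $K=4/\min_l\delta_l$ and $\Pi_l=\delta_1\cdots\delta_l$. The hypothesis says $e^a\Pi_N\ge2K$. We prove by induction that $H_l+K\ge e^a\Pi_l$, which is clear for $l=0$. If it holds for $l-1$, then

$$\delta_lH_{l-1}\ge e^a\Pi_l-K\ge K\ge4/\delta_l.$$

So (7) applies and gives $H_l+K\ge\delta_l(H_{l-1}+K)$, completing the induction. Thus $H_N\ge e^a\Pi_N/2\ge e^{a-\Gamma(\theta)}$. ∎

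The three updates of a block lie in subspaces of dimensions $hs$, $r$ and $1$. These contain the columns of the $U_f^j$, the columns of $U_2$, and $l_2$, respectively. They depend on neither the input nor the position. A stack of blocks therefore has a single function $\Gamma$ that applies to all tokens.

**Lemma 3.** *For $L$ narrow blocks, $\int\Gamma\,d\sigma\le\Lambda L+\log(66\sqrt d\,L)$.*

*Proof.* The sum in $\Gamma$ has mean $\Lambda L$. Each subspace lies in a hyperplane, so $\sigma(\delta_l\le y)\le\sigma(|\theta_1|\le y)\le\sqrt d\,y$. By a union bound, the maximum has mean at most

$$\int_0^\infty\min(1,3L\sqrt d\,e^{-y})\,dy=1+\log(3L\sqrt d).$$

Finally, $24e<66$. ∎

### B. Capacity Estimates for Positional Encodings

We work in hyperbolic units and put $\varrho=2\sqrt cR$. In polar coordinates $a\theta$, define

$$d\nu=\tanh^{d-1}(a/2)\,da\,d\sigma(\theta).$$

The law $\mu_c$ becomes $\nu|_{B_\varrho}/V$. A radial shell has $\nu$-measure at most its thickness.

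**Lemma 4.** *The map $z\mapsto z\boxplus E_i$ is a diffeomorphism. If $z$ has law $\nu|_{B_\varrho}/V$, then its image has a $\nu$-density $p_i\le1/V$, supported in the shell $\big||w|-|E_i|\big|\le\varrho$.*

*Proof.* In the coordinate $x=\hat z$, the measure $\nu$ is proportional to $dx/(1-|x|^2)$. Put $b=\hat E_i$, and identify a plane containing $x$ and $b$ with $\mathbb C$. On this plane, $x\oplus b=(x+b)/(1+\bar xb)$ has Jacobian

$$\frac{D-|b|^2|x+b|^2}{D^2}=\frac{\alpha(1-|b|^2)}D.$$

In each orthogonal direction, the derivative of (1) is multiplication by $\alpha$. By (2), the Jacobian relative to $\nu$ is therefore $\alpha^{d-1}\ge1$.

The map is proper by (3), and a proper local diffeomorphism of $\mathbb R^d$ is a diffeomorphism. The density bound follows by change of variables, and the support bound follows from (3). ∎

**Lemma 5.** *Let $W=(w_1,\dots,w_t)$ have independent columns with these densities. Let $F$ commute with permutations of the columns, and suppose $\mathbb P(F_i(W)\in A_i)\ge1-\eta$ for disjoint Borel sets $A_i$. Then every Borel set $U$ satisfies*

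$$\nu(U)\ge V\sum_i\mathbb P(w_i\in U)-8\sqrt{2\eta}\,\varrho t.$$

*Proof.* For $i\ne j$, put $\omega_{ij}=\int\min(p_i,p_j)\,d\nu$. In the product law of $W$, replace both $p_i$ and $p_j$ by their minimum. The resulting measure has mass $\omega_{ij}^2$, is dominated by the law of $W$, and is invariant under swapping $i$ and $j$.

This measure gives mass at least $\omega_{ij}^2-\eta$ to each of $\{F_i\in A_i\}$ and $\{F_j\in A_j\}$. By symmetry it does so for $\{F_i\in A_j\}$, which is disjoint from the first event. Hence $\omega_{ij}\le\omega:=\sqrt{2\eta}$.

We may assume $8\varrho\omega\le V$, since otherwise the claim is trivial. Order the positions by $|E_i|$. Fix $i$, let $I=\{j\ge i:|E_j|\le|E_i|+2\varrho\}$, and put $n=|I|$. The densities indexed by $I$ are supported in a shell of thickness at most $4\varrho$. Cauchy–Schwarz and $p_jp_l\le\min(p_j,p_l)/V$ give

$$n^2\le4\varrho\int\Big(\sum_{j\in I}p_j\Big)^2d\nu\le\frac{4\varrho}V(n+n^2\omega).$$

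Thus $n\le8\varrho/V$. For $j>i$ outside $I$ we have $\omega_{ij}=0$, so $\sum_{i<j}\omega_{ij}\le8\varrho\omega t/V$. It remains to integrate over $U$ the inequality

$$1/V\ge\max_ip_i\ge\sum_ip_i-\sum_{i<j}\min(p_i,p_j).\qquad∎$$

### C. Contraction without Loss of Information

We continue in hyperbolic units. A *sweep* $S_\xi$ applies $z\mapsto z\boxplus(-\xi P_jz)$ for $j=1,\dots,m$ in turn. It fixes the origin and, on bounded inputs, takes $m$ blocks.

**Lemma 6.** *If $|z|\le a$ and $0<\xi\le1/(1+a)$, then*

$$|S_\xi(z)|\le e^{-\xi/2}|z|,\qquad\|\nabla S_\xi(z)-(1-\xi)I\|\le C\xi^2(1+a),$$

*where $C$ depends only on $d$.*

*Proof.* By (4), step $j$ multiplies the squared norm by at most $1-\xi\gamma_j^2$, where $\gamma_j$ is the current value of $|P_jz|/|z|$. The earlier steps do not increase $|\hat z|$, and by (1) they do not decrease $|P_j\hat z|$. So each $\gamma_j$ is at least its initial value, and $\sum_j\gamma_j^2\ge1$. This proves the first bound.

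Put $G(z,u)=z\boxplus u-z$. We claim that for $|u|\le1$ its partial derivatives of order at most three are bounded, and that those involving a $z$-derivative are $O(1/(1+|z|))$.

For $|z|\le3$ this follows from smoothness. For $|z|\ge3$, put $\theta=z/|z|$ and $\varepsilon=e^{-|z|}$, so that $\hat z=\frac{1-\varepsilon}{1+\varepsilon}\theta$. Let $\theta'$ be the direction of $z\boxplus u$, and let $\ell=|z\boxplus u|-|z|$. By (1) and (5), both are smooth functions of $(\varepsilon,\theta,u)$ on the compact set $[0,e^{-3}]\times S^{d-1}\times B_1$. At $\varepsilon=0$ we have $\theta'=\theta$. Thus $\theta'=\theta+\varepsilon\chi$ with $\chi$ smooth, and

$$G=\ell\theta'+|z|\varepsilon\chi.$$

The functions $\theta$, $\varepsilon$ and $|z|\varepsilon$ are bounded, and their derivatives are $O(1/|z|)$. The claim follows.

Let $J(z)=\partial_uG(z,0)$ and $v_j(z)=J(z)P_jz$. By the claim, $\nabla v_j$ is bounded and Lipschitz. Since $G(z,0)=0$, Taylor expansion in $u$ shows that step $j$ has derivative

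$$I-\xi\nabla v_j+O(\xi^2a).$$

A token moves by at most $m\xi a$ during the sweep. The chain rule therefore gives

$$\nabla S_\xi(z)=I-\xi\sum_j\nabla v_j(z)+O(\xi^2(1+a)).$$

By (3), $\sum_jv_j(z)=J(z)z=z$. ∎

**Lemma 7.** *Fix $\beta>0$. As $\varrho\to\infty$, there is a composition $S$ of at most $(2+4\beta+o(1))\varrho$ sweeps such that $z\mapsto S(\varrho z)$ is bi-Lipschitz on $B_1$, with constants depending only on $d$ and $\beta$.*

*Proof.* Starting from $\tau_0=0$, define

$$\xi_n=\frac1{1+\varrho(e^{-\tau_n/2}+\beta e^{-\tau_n/4})},\qquad\tau_{n+1}=\tau_n+\xi_n.$$

Stop at the first $N$ with $\tau_N\ge\log\varrho$, and apply $S_{\xi_0},\dots,S_{\xi_{N-1}}$. By Lemma 6 and induction, the input to sweep $n$ has norm at most $a_n=\varrho e^{-\tau_n/2}$.

For $n<N$ we have $\xi_n\le\varrho^{-3/4}/\beta$. Hence $\tau_N=\log\varrho+o(1)$ and $\sum\xi_n^2=o(1)$. Comparing sums with integrals gives

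$$N=\tau_N+\varrho\sum_n\xi_n(e^{-\tau_n/2}+\beta e^{-\tau_n/4})\le(2+4\beta+o(1))\varrho,$$

$$\sum_n\xi_n^2(1+a_n)\le o(1)+\frac1\beta\sum_n\xi_ne^{-\tau_n/4}\le\frac4\beta+o(1).$$

On the convex set $B_{a_n}$, sweep $n$ multiplies every distance by a factor within $C\xi_n^2(1+a_n)$ of $1-\xi_n$. These errors are at most $C\xi_n=o(1)$ and have bounded sum. Since $\prod_n(1-\xi_n)=(1+o(1))/\varrho$, the lemma follows. ∎

### D. Approximation at Fixed Curvature

**Lemma 8.** *Let $K_1,\dots,K_t$ be disjoint compact subsets of the interior $\Omega$ of $B_M$. Equip $\prod_iK_i$ with a Borel probability measure, and let $g:\prod_iK_i\to\Omega^t$ be Borel. In hyperbolic units, $g$ is a limit in probability of stacks of blocks that map $B_M^t$ into $B_{M+1}^t$.*

*Proof.* We first approximate the tokenwise flow of a smooth field $v$ with compact support in $\Omega$. The matrix $J(z)$ is invertible, because $u\mapsto z\boxplus u$ is a diffeomorphism. Shallow ReLU networks are dense in the continuous functions on a compact set [18]. So there is a finite sum of fields $u_j(z)=a_j\operatorname{ReLU}(\langle w_j,z\rangle+b_j)$ with $|J\sum_ju_j-v|\le\epsilon$ on $B_{M+3}$.

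The successive updates $z\mapsto z\boxplus(u_j(z)/n)$ compose to $z+n^{-1}J(z)\sum_ju_j(z)+O(n^{-2})$. By Gronwall's inequality, $n$ repetitions approximate the time-one flow of $v$ on $B_{M+2}$ to within $C_v\epsilon+O(1/n)$. We may therefore use finitely many such flows as if they were blocks.

By Lusin's theorem, $g$ is uniformly continuous on a compact set $\mathcal C$ of probability greater than $1-\epsilon$. Choose a grid whose walls are null for every token marginal. Make it so fine that each closed cell meeting some $K_i$ lies in $\Omega$ and meets no other $K_j$, and so that $g|_{\mathcal C}$ oscillates by less than $\epsilon$ on each product of cells. Shrink the cells meeting $\bigcup_iK_i$ to disjoint closed cubes $Q_j$ that contain all tokens with probability greater than $1-\epsilon$.

Choose interior points $q_j\in Q_j$ whose first coordinates $q_j^{(1)}$ have distinct subset sums. With zero queries and keys, one head can apply the update $\tau\sum_lz_l^{(1)}e_1$ to every token. For small $\tau>0$, the points

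$$q_{j,I}=q_j\boxplus\Big(\tau\sum_{l\in I}q_l^{(1)}e_1\Big),\qquad j\in I,\quad|I|=t,$$

lie in $\Omega$ and are distinct. For different $j$ this follows from the smallness of $\tau$. For equal $j$ it follows from the injectivity of $u\mapsto q_j\boxplus u$.

When $I$ lists the cubes occupied by an input, $q_{j,I}$ identifies both a position and the product of cubes containing that input. Since $d\ge2$, flows can move these points one at a time, along arcs avoiding the others, to distinct points within $\epsilon$ of the required values of $g$.

Before the attention layer, insert a flow contracting each $Q_j$ sufficiently close to $q_j$. The resulting map has error at most $3\epsilon$ in each column with probability at least $1-2\epsilon$. For small $\tau$ it maps $B_M^t$ into $B_{M+1/2}^t$. Replacing the flows by blocks completes the proof. ∎

### Proof of Theorem 1

Pass to hyperbolic units, and let $w_i=z_i\boxplus E_i$. By Lemma 2, the event $f_i\in A_i$ forces $w_i$ to lie in

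$$U_M=\{a\theta:0\le a\le\Gamma(\theta)+2\sqrt c\,M\}.$$

Lemma 3 gives

$$\nu(U_M)\le\Lambda L+\log(66\sqrt d\,L)+2\sqrt c\,M.\tag{8}$$

Lemma 5 and $V\le\varrho=2\sqrt cR$ give

$$\nu(U_M)\ge t\big((1-\eta)V-8\sqrt{2\eta}\,\varrho\big)\ge t\big(V-25\sqrt{\eta c}\,R\big).\qquad∎$$

### Proof of Theorem 2

**Part (a).** By density, it suffices to approximate a finite-valued $g$ whose columns have nonzero first coordinates. It also suffices to work along a subsequence of any given sequence $c\to\infty$. Fix $R'>R$ and $\beta>0$.

*Encoding.* Choose a unit vector $e$ such that almost surely no token is a negative multiple of $e$. Put $E_i=(i-1)R'e$. The encoded tokens lie in $B_{tR'}$. By (6), they converge almost surely to $T_i(z_i)$, where

$$T_i(z)=(|z|+|E_i|)\,z/|z|,\qquad T_i(0)=E_i.$$

These limits lie in the disjoint shells $\Sigma_i=\{|E_i|\le|w|\le|E_i|+R\}$. Each $T_i$ has a continuous left inverse on $\Sigma_i$.

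*Contraction.* Apply Lemma 7 with $\varrho=2\sqrt c\,tR'$. This takes at most $(4+8\beta+o(1))\sqrt c\,tR'm$ blocks. The maps $w\mapsto S(2\sqrt c\,w)$ fix zero and are uniformly bi-Lipschitz on $B_{tR'}$. By Arzelà–Ascoli, a subsequence converges uniformly to a bi-Lipschitz map $\Phi$.

In hyperbolic units, the state therefore converges boundedly and almost surely to

$$\Psi(Z)=\big(\Phi(T_i(z_i))\big)_{i\le t}.$$

Its columns lie in the disjoint compact sets $K_i=\Phi(\Sigma_i)$, and $\Psi$ has a continuous left inverse on $\prod_iK_i$.

*Expansion.* Fix $H>0$. The last block will apply the update $(2\sqrt c/H)w^{(1)}e_1$ to a token $w$, using two neurons. After division by $2\sqrt c$ to restore the original units, its output converges locally uniformly to the continuous map

$$\Xi(w)=\frac{|w^{(1)}|}H\big(\hat w\oplus\operatorname{sgn}(w^{(1)})e_1\big).$$

Indeed, (3) gives locally uniform convergence of the norm, and (1) gives convergence of the direction away from $w^{(1)}=0$.

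For a column value $y$ of $g$, put $\tilde y=H|y|\,y/|y^{(1)}|$. By (1), $\Xi(\tilde y)\to y$ as $H\to\infty$. Choose $H$ so that $\Xi\circ\tilde g$ is uniformly close to $g$.

*The middle blocks.* Apply Lemma 8, with $M$ large, to the law of $\Psi(Z)$. It gives a stack $F$, independent of $c$, for which $F\circ\Psi$ is bounded by $M+1$ in each column and is as close to $\tilde g$ in probability as we wish. Insert $F$ between contraction and expansion.

By bounded convergence, the whole network tends in $L^2(\mu)$ to $\Xi\circ F\circ\Psi$, which can be made arbitrarily close to $g$. Only the contraction has a depth that grows with $c$. Letting $\beta\downarrow0$ and $R'\downarrow R$ proves (a).

**Part (b).** First suppose that $g_i$ takes values in a finite set $\mathcal Y_i$, and that these sets are disjoint. We may assume $\kappa^-(g)<\infty$. Choose $c_n\to\infty$ and $f^n\in\mathcal T_{c_n}(L_n)$ with $f^n\to g$ in $L^2(\mu)$ and $\limsup L_n/\sqrt{c_n}\le\kappa^-(g)$.

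Let $\mu_\infty$ have independent uniform direction and uniform radius in $[0,R]$. Then $\mu_\infty^{\otimes t}\ll\mu$. Also $d\mu_{c_n}/d\mu_\infty\le\varrho/V\to1$, where $\varrho=2\sqrt{c_n}R$. So there are $\eta_n\to0$ such that, under $\mu_{c_n}^{\otimes t}$, each $f_i^n$ is within $\eta_n$ of $\mathcal Y_i$ with probability at least $1-\eta_n$. These neighborhoods are eventually disjoint.

Fix $\epsilon>0$. Suppose $w_i=a\theta\notin U_\epsilon$. By Lemma 2, $|f_i^n|\ge\epsilon$, and the angle between $f_i^n$ and $\theta$ tends to zero uniformly. If $f_i^n$ is also within $\eta_n$ of $\mathcal Y_i$, then $\theta$ lies in a shrinking neighborhood $\Theta_n$ of the directions of the nonzero points of $\mathcal Y_i$. By Lemma 4, this has probability at most $2\varrho\,\sigma(\Theta_n)/V\to0$.

Thus $\mathbb P(w_i\in U_\epsilon)\to1$ for every $i$. Lemma 5 and (8) yield

$$\Lambda L_n+\log(66\sqrt d\,L_n)+2\sqrt{c_n}\,\epsilon\ge(2-o(1))\sqrt{c_n}\,Rt.$$

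Dividing by $\sqrt{c_n}$ and letting $n\to\infty$ and then $\epsilon\downarrow0$ gives $\kappa^-(g)\ge2Rt/\Lambda$.

The functions just considered are dense and include the constants with distinct columns. The inequality $L_c(g',\epsilon)\ge L_c(g,\epsilon+\|g-g'\|)$ shows that $\kappa^-$ is lower semicontinuous. Hence $\{\kappa^-\ge2Rt/\Lambda\}$ is a dense $G_\delta$.

**Part (c).** If $r>d$, then by (3) one block multiplies all encoded tokens by $1/(2\sqrt c)$. It replaces the contraction in (a), with $\Phi$ the identity. The total depth is then bounded.

Let $r=d$. Choose an orthonormal basis in which, almost surely, no nonzero $T_i(z_i)$ has a zero coordinate. Almost every basis works, by Fubini's theorem. Put $\tau=c^{-1/4}$. After encoding, apply one block for each $\varsigma\in\{\pm1\}^d$, with update

$$u=-(1-\tau)\sum_j\varsigma_j\operatorname{ReLU}(\varsigma_jz^{(j)})e_j=-(1-\tau)P_Iz.$$

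Here $P_I$ projects onto the coordinates in $I=\{j:\varsigma_jz^{(j)}>0\}$.

These blocks preserve all coordinate signs. By (1), the coordinates outside $I$ are multiplied by a positive number, and those in $I$ by a common number. The latter is positive because $|z\boxplus_cu-z|<|P_Iz|$ when $I\neq\emptyset$.

Each block at most doubles the norm, and a block matching the token's signs multiplies it by exactly $\tau$. So all outputs have norm $O(\tau)$. After division by $\tau$, they converge almost surely to the images of the $T_i(z_i)$ under the homeomorphism

$$w\mapsto w\prod_{I\subsetneq\{1,\dots,d\}}\big(1+|P_Iw|/|w|\big),\qquad 0\mapsto0.$$

This follows from (6), which still applies after the multiplication by $\tau$ because $c\tau^2\to\infty$. The proof of (a) now goes through with $\varrho=O(\sqrt c\,\tau)$, and uses $O(c^{1/4})$ blocks. ∎

### Proof of Theorem 3

Suppose $L_n/\sqrt{c_n}\to\infty$. By passing to subsequences, we may assume $c_n\to c_*\in(0,\infty]$. If $c_*=\infty$, Theorem 2(a) applies.

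If $c_*<\infty$, let the tokens lie in $B_R$ and choose $|E_i|=3iR$. By (3) and Lemma 4, the encoding is a homeomorphism that places the positions in disjoint compact shells. Lemma 8, applied to a bounded approximation of $f_\rho$, gives an accurate network at curvature $c_*$. This network depends continuously on $c$, uniformly on bounded inputs, and its depth is eventually below $L_n$.

Conversely, suppose $L_n/\sqrt{c_n}$ is bounded along a subsequence. For the first token, regard $E_1$ as the bias of one extra block. Lemma 3 gives a constant $K$ such that $\int\Gamma\,d\sigma\le K\sqrt{c_n}$ for every network along this subsequence.

Let $Y=0$, and let the tokens be uniform on the sphere of radius $K+1$. By Markov's inequality, $\Gamma\le2K\sqrt{c_n}$ with probability at least $1/2$. On that event Lemma 2 gives $|f_1|\ge1$, and truncation at a level at least one preserves this inequality. Every network in the class therefore has excess error at least $1/2$. ∎

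## VI. Numerical Values of the Bounds

We evaluate the bounds for the configuration used in [1], namely $d=128$ and $(h,s,r)=(2,1,4)$. Here $m=43$ and $\Lambda<0.0279$. For the generic targets of Theorem 2(b),

$$71\,Rt\le\kappa^-(g)\le\kappa^+(g)\le172\,Rt.$$

For a finite example, take $t=512$, $c=1$ and $R=10$, with independent tokens of law $\mu_c$. Let the target be constant, with distinct columns of the form $\sqrt2(e_j+e_k)$, $j<k$. Theorem 1 applies with $M=3$. It shows that mean squared error $10^{-4}$ at each position requires more than $1.9\times10^5$ hyperbolic blocks. By Remark 1, $43$ Euclidean blocks achieve any positive accuracy. These figures concern continuous inputs, so they do not directly describe the finite-vocabulary experiments of [1].

## VII. Conclusion and Future Works

### Conclusion

HyT is a universal approximator at every curvature, but the depth of a Euclidean construction does not carry over to it. In a narrow HyT, Möbius positional encodings must spread the positions over a radial distance proportional to $t$, and Möbius skip connections recover that distance at a bounded rate. At large curvature the resulting depth is asymptotically $4\sqrt c\,Rt\,d/r$ when $hs\ll r\ll d$.

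### Future Works

The exact constant for fixed small widths remains open, as does the case $r<d\le hs$. Our proof of the factor $t$ uses a continuum of token radii, and normalized tokens or finite vocabularies call for a separate analysis. Finally, the positive half of Theorem 3 concerns approximation error. It would be useful to combine it with estimation bounds that are uniform in the curvature.
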